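# A Capacity Threshold for Model-Free False Discovery Control in Spatial Multiple Testing

Claude

*Autonomous unpublished manuscript*

## Summary

This article determines how many neighbouring observations a spatial testing procedure can learn to use optimally when there is no model for the signal. The signal is an arbitrary measurable function, observed with independent standard normal errors at Poisson sites of intensity $n$. A decision is required at every point of a $d$-dimensional domain. The benchmark is an oracle that knows the signal and uses the best rule, invariant under rigid motions, based on a ball containing $k$ sites on average.

Suppose that the signal takes values in a known compact set, and let $C$ be the Shannon capacity of the Gaussian channel with these inputs. For $d\ge2$ and $k\le(1-\eta)C^{-1}\log n$, we construct a procedure that controls the false discovery rate and asymptotically attains the oracle's power, uniformly over signals. An arbitrarily small indifference zone is used if null and non-null values are not separated. For two-group signals and levels below $1/2$, no such procedure exists when $k\ge(1+\eta)C^{-1}\log n$, and we give a general condition for this converse. If $d=1$, or if the oracle may use direction, then at these levels none exists even for a large fixed $k$. Our procedure is not computationally efficient.

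**Keywords:** Channel capacity; compound decision theory; false discovery exceedance; false discovery rate; metric entropy; spatial dependency

## 1. Introduction

Let $\mu$ be an unknown function on a spatial domain $S$, observed at scattered sites $s_i$ through
$$X_i=\mu(s_i)+\varepsilon_i.\tag{1.1}$$
We wish to report a region $R\subset S$ that covers as much as possible of $\{\mu>0\}$, while only a small fraction of its area lies in $\{\mu\le0\}$. The expectation of that fraction is the spatial version of the false discovery rate (FDR; Benjamini and Hochberg, 1995; Pacifico et al., 2004).

An example is the mapping of ozone trends from a monitoring network by Sun et al. (2015). They treat $\mu$ as a random field with known law and show that an optimal rule thresholds the posterior null probability. They implement the rule by fitting a parametric Gaussian model. The resulting error control is sensitive to misspecification, as they report and as Liang et al. (2017) and Risser et al. (2019) examine further. Compound decision theory has a stronger aim. Robbins (1951) showed that one can match the best coordinate-wise rule for *every* configuration of unknown states. We ask whether spatial testing admits a theorem of that kind.

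There are three difficulties. First, almost every location is unobserved, and an arbitrary signal has no continuity with which to interpolate. Second, a local rule may depend in any measurable way on the real-valued positions of the neighbouring sites, so it can exploit structure far finer than the spacing of the network. Third, larger neighbourhoods make the oracle stronger, and at some size the data can no longer keep up with it.

Existing optimality results for dependent tests assume a model for the signal. Sun and Cai (2009) and Abraham et al. (2022) treat hidden Markov chains. Spatially adaptive procedures such as those of Cai et al. (2022) and Perets and Mannor (2026) use smoothly varying null probabilities, and their guarantees concern observed locations. Blanchard et al. (2014) control the FDR on a continuum, with a $p$-value available at every point.

The closest precedents are the extended compound decision problem (Gilliland and Hannan, 1969) and universal denoising (Weissman et al., 2005; Dembo and Weissman, 2005). These compete with sliding-window rules for an arbitrary sequence on a regular grid. For finite alphabets, Weissman et al. obtain vanishing regret when the number of possible windows is somewhat smaller than $n$. Viswanathan and Ordentlich (2009) give lower bounds on the regret. Marton and Shields (1994) relate entropy to the length of the blocks whose law can be estimated from a stationary sequence. On a grid all windows have the same geometry, so the first two difficulties do not arise.

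In this article we prove a compound decision theorem for scattered sites and find its range of validity. In dimension $d\ge2$, a single procedure controls the FDR and matches every invariant rule that uses up to
$$k^*=C^{-1}\log n$$
neighbours, to first order. No smoothness, stationarity or isotropy is assumed of the signal. The constant $C^{-1}$ is exact for two-group signals, and more generally under the condition in Theorem 3. For a signal with values in $\{0,1\}$, $k^*$ is about $9\log n$. The theorem depends on the presence of rotations, and it fails on the line. Unlike Sun et al. (2015), we require independent errors. Our results concern statistical attainability, and we do not offer a practical algorithm.

The main step is an entropy bound for the laws of local samples. Its proof uses Schoenberg's (1938) representation, the hybrid argument from cryptography, and soft covering (Wyner, 1975; Han and Verdú, 1993). It also uses an energy increment argument in the style of Frieze and Kannan (1999) and Trevisan et al. (2009). The exact constant comes from Lemma 3, in which the cost of storing a pattern is shared among its translates.

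Section 2 defines the error measures. Section 3 introduces the oracle and states the entropy bound. Section 4 gives the procedure and the impossibility results. Section 5 contains the proofs.

## 2. Error Measures and Local Rules for Spatial Multiple Testing

### 2.1. Point-wise inference

Let $S=[0,1)^d$, with Lebesgue measure $\nu$. The sites form a Poisson process with integer intensity $n\ge2$, and the errors in (1.1) are independent $N(0,1)$ variables. The signal $\mu$ is a fixed Borel function. Write $S_0=\{\mu\le0\}$ and $S_1=\{\mu>0\}$.

A procedure is a measurable, possibly randomized, choice of a rejection region $R$. Define
$$\mathrm{FDP}=\frac{\nu(R\cap S_0)}{\nu(R)},\qquad \mathrm{FDR}_\mu=E_\mu(\mathrm{FDP}),\qquad \mathrm{Pow}_\mu(R)=E_\mu\nu(R\cap S_1),$$
with $0/0=0$. Maximizing the power is the same as minimizing the expected missed area. The false discovery exceedance (FDX) is the probability that the FDP exceeds a given level.

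### 2.2. Local rules

We measure distance with opposite faces of $S$ identified. This places no restriction on $\mu$. Fix a radius $r<1/6$, and let $k\ge1$ be the expected number of sites in a ball of radius $r$. The identification changes such balls only near the boundary, on a strip of area at most $2dr$. The data seen from $s$ are
$$\mathcal N_s=\big\{\big((s_i-s)/r,\;X_i\big):\|s_i-s\|\le r\big\}.$$

A *local rule* is a measurable function $f$ of this configuration, with values in $[0,1]$. It rejects at $s$ with probability $f(\mathcal N_s)$. For an orthogonal matrix $O$, let $O\mathcal N$ be the configuration whose positions are transformed by $O$. The rule is *isotropic* if $f(O\mathcal N)=f(\mathcal N)$ for all $O$.

Isotropic rules include thresholded radial smoothers, local medians and local kriging with any isotropic covariance. They also include rules based on the posterior null probability given $\mathcal N_s$, under any random field model that is invariant under rigid motions.

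## 3. Compound Decision Theory for Arbitrary Spatial Signals

### 3.1. The oracle

Fix a level $\alpha\in(0,1)$, a tolerance $\kappa>0$, and a compact set $\mathcal A\subset\mathbb R$ containing points $a_0\le0$ and $a_1>\kappa$. For a local rule $f$, put
$$A(f)=E_\mu\int_S f(\mathcal N_s)\,ds,\qquad V(f)=E_\mu\int_S f(\mathcal N_s)I\{\mu(s)\le\kappa\}\,ds.$$
The oracle knows $\mu$ and maximizes its true discovery area subject to a marginal FDR constraint. Its power is
$$\Pi_n(\mu)=\sup\{A(f)-V(f):\ f\text{ isotropic},\ V(f)\le\alpha A(f)\}.\tag{3.1}$$

**Remark 1.** The tolerance has no effect when $\mathcal A\cap(0,\kappa]=\emptyset$, as for two-group signals with $\mathcal A=\{0,a_1\}$. For $\mathcal A=[-B,B]$ some tolerance is unavoidable, because the zero signal cannot be distinguished from a sufficiently small positive constant.

### 3.2. Capacity and the complexity of local samples

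Let $\varphi_a$ be the $N(a,1)$ density. The capacity $C>0$ is the largest mutual information, in nats, between $a$ and $a+\varepsilon$ over all laws of $a$ on $\mathcal A$. The maximum is attained by a law $P^*$, whose output density $q^*=\int\varphi_a\,P^*(da)$ satisfies
$$\int\varphi_a\log(\varphi_a/q^*)\le C\quad\text{for all }a\in\mathcal A\tag{3.2}$$
(Smith, 1971; Kemperman, 1974).

Let $s$ be uniform on $S$, and let $O$ be an independent uniformly distributed orthogonal matrix. Denote by $P_\mu$ the law of $(\theta,O\mathcal N_s)$, where $\theta=I\{\mu(s)>\kappa\}$. This law determines $A(f)$ and $V(f)$ for every isotropic rule. Throughout, $c$ denotes positive constants that depend only on $d,\mathcal A,\kappa,\alpha$ and may change between occurrences.

**Theorem 1.** *Let $d\ge2$, $k\ge1$, $0<\zeta\le1/2$ and $L=\log(k/\zeta)$. There is a finite set $\mathcal Q$ of laws with*
$$\log|\mathcal Q|\le\exp\{Ck+c(kL)^{1/2}+cL\}$$
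*such that, for every Borel $\mu:S\to\mathcal A$, the law $P_\mu$ is within total variation distance $\zeta$ of a member of $\mathcal Q$.*

The two kinds of symmetry play different roles. Rotations make the covering number finite. Translations reduce the coefficient of $k$ to $C$.

## 4. A False Discovery Controlling Procedure and Its Limits

### 4.1. The data-driven procedure

Put $\zeta=1/\log n$ and take $\mathcal Q$ from Theorem 1. For each $Q\in\mathcal Q$, choose a local rule $f_Q$ that maximizes $E_Q(f\theta)$, to within $\zeta$, subject to $E_Q\{f(1-\theta-\alpha)\}\le\zeta$. Let $\mathcal F$ consist of the zero rule and the averaged rules $\mathcal N\mapsto\int f_Q(O\mathcal N)\,dO$.

For large $n$, Lemma 4 provides a function $\psi$ with $\|\psi\|_\infty\le c\exp\{(\log n)^{1/2}\}$ such that $g(a)=E\psi(a+\varepsilon)$ satisfies
$$I(a\le0)\le g(a)\le I(a\le\kappa)+\zeta\quad\text{for all }a\in\mathbb R.\tag{4.1}$$
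As in universal denoising, we assess a rule at each site with that site left out. Writing $\mathcal N^-_{s_i}$ for the resulting configuration, define
$$\hat A(f)=\int_S f(\mathcal N_s)\,ds,\qquad \hat V(f)=\frac1n\sum_i\psi(X_i)f(\mathcal N^-_{s_i}).$$

**Procedure 1** (FDR and FDX control).

1. Let $\hat f$ maximize $\hat A-\hat V$ over $\mathcal F$, subject to $\hat V\le\alpha\hat A+5\zeta$.
2. If $\hat A(\hat f)<\zeta^{1/2}$, put $R'=\emptyset$. Otherwise divide $S$ into $n^d$ congruent cubes and assign each an independent uniform variable on $[0,1]$. Let $R'$ contain the points $s$ at which $\hat f(\mathcal N_s)$ exceeds the variable of the cube containing $s$.
3. Report $R=R'$ with probability $\alpha/(\alpha+11\zeta^{1/2})$, and $R=\emptyset$ otherwise.

If $n$ is below a constant $n_0(d,\mathcal A,\kappa,\alpha)$, reject nothing.

**Theorem 2.** *Let $d\ge2$ and $1\le k\le C^{-1}\{\log n-(\log n)^{2/3}\}$. Then Procedure 1 has the following properties.*

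*(a) For every Borel $\mu:S\to\mathbb R$,*
$$\mathrm{FDR}_\mu\le\alpha,\qquad P\{\mathrm{FDP}>\alpha+10(\log n)^{-1/2}\}\le1/n.$$

*(b) For every Borel $\mu:S\to\mathcal A$,*
$$\mathrm{Pow}_\mu(R)\ge\Pi_n(\mu)-c(\log n)^{-1/2}.$$

The theorem applies to a random signal by conditioning. Under increasing-domain asymptotics it also gives a comparison with rules that use all the data, including the oracle of Sun et al. (2015).

**Corollary 1.** *In Theorem 2, let $k\to\infty$ and $\mathcal A\cap(0,\kappa]=\emptyset$. Let $\mu(s)=Z(n^{1/d}s)$, where $Z$ is a measurable $\mathcal A$-valued random field, independent of the sites and errors. Assume that its law is invariant under rigid motions and ergodic under translations. Let $R^\circ$ be any procedures, possibly depending on this law, with $E\nu(R^\circ\cap S_0)\le\alpha'E\nu(R^\circ)$ for a fixed $\alpha'<\alpha$. Then*
$$\liminf_{n\to\infty}\{E\nu(R\cap S_1)-E\nu(R^\circ\cap S_1)\}\ge0.$$

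### 4.2. Sharpness of the threshold and the role of rotations

Call a procedure *valid* if $\mathrm{FDR}_\mu\le\alpha$ for all Borel $\mu:S\to\mathcal A$. Suprema below are over these signals.

**Theorem 3.** *Let $d\ge1$ and $k\ge(1+\eta)C^{-1}\log n$ for a fixed $\eta>0$. Put $p_0=P^*(a\le0)$ and $p_1=P^*(a>\kappa)$, and assume $p_0>0$. Every sequence of valid procedures satisfies*
$$\liminf_{n\to\infty}\ \sup_\mu\{\Pi_n(\mu)-\mathrm{Pow}_\mu(R)\}\ge p_1-\alpha(1-p_0)/p_0.$$

For two-group signals the bound is $1/2-\alpha$. In general it is positive when $\alpha<p_0<1$ and $\kappa$ is small. This covers $\mathcal A=[-B,B]$ with $\alpha<1/2$, because $P^*$ can then be taken symmetric. In these cases Theorems 2 and 3 identify $C^{-1}\log n$ as the threshold for $d\ge2$.

Let $\Pi'_n(\mu)$ be defined as in (3.1), but over all local rules.

**Theorem 4.** *For all $d\ge1$, $n$ and $k\ge1$, every valid procedure satisfies*
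$$\sup_\mu\{\Pi'_n(\mu)-\mathrm{Pow}_\mu(R)\}\ge\tfrac12-\alpha-ck^{-1/2}.$$
*When $d=1$, the same bound holds with $\Pi_n$ in place of $\Pi_n'$.*

## 5. Proofs

### 5.1. Proof of Theorem 1

We first introduce notation and prove three lemmas. Fix $0<\delta\le1/(2k)$. Choose $\mathcal A'\subset\mathcal A$ with $|\mathcal A'|\le c/\delta$ such that every point of $\mathcal A$ is within $\delta$ of a point of $\mathcal A'$ on the same side of $\kappa$. Give $\Gamma=[-2,2)^d$ its uniform probability measure, and let $B_\rho$ be the centred ball of radius $\rho$.

A *pattern* is a measurable map $\xi$ from $\Gamma$ to the probability vectors on $\mathcal A'$. Norms and inner products are those of $L^2(\Gamma;\mathbb R^{\mathcal A'})$. A *sample* from $\xi$ is generated as follows.

- Draw $m$ from the Poisson law with mean $k'=(1+\delta)^dk\le k+c$.
- Draw $U_0$ uniformly from $B_\delta$ and $U_1,\dots,U_m$ uniformly from $B_{1+\delta}$, independently.
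- Draw independent values $v_j\in\mathcal A'$ with laws $\xi(U_j)$.
- Observe $(U_0,I\{v_0>\kappa\})$ and $(U_j,v_j+\varepsilon_j)$ for $1\le j\le m$.

For a random pattern, let $\mathcal L(\xi)$ be the marginal law of the sample. For a bounded random element $\rho$ of $L^2$, define
$$\|\rho\|_\Lambda=\sup\{\|E(w\rho)\|:\ 0\le w\le\Lambda,\ Ew\le1\},$$
where $w$ ranges over random variables. This quantity depends only on the law of $\rho$.

**Lemma 1.** *There is $\Lambda\ge1$ with*
$$\log\Lambda\le Ck+c\{k\log(1/\delta)\}^{1/2}+c\log(1/\delta)$$
*for which the following hold.*

*(a) If random patterns satisfy $\|\xi-\xi'\|_\Lambda\le\delta^{d+2}$, then $\mathrm{TV}\{\mathcal L(\xi),\mathcal L(\xi')\}\le ck\delta$.*

*(b) If $\xi$ takes values in a set $\mathcal P$, then $\mathcal L(\xi)$ is within $ck\delta$ of the average of the sample laws of some $N=\lceil\Lambda/\delta^2\rceil$ members of $\mathcal P$, repetitions allowed.*

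*Proof.* Compactness of $\mathcal A$ gives $|\log\{\varphi_a(x)/q^*(x)\}|\le c(1+|x|)$. By (3.2) and Taylor's formula, for $0<t\le1$,
$$\int\varphi_a^{1+t}(q^*)^{-t}\le\lambda_t:=1+Ct+ct^2.$$
By convexity, this bound also holds for mixtures of the $\varphi_a$. Take
$$t=\min[1,\{\log(1/\delta)/k\}^{1/2}],\qquad \Lambda=\delta^{-1-1/t}\exp\{k'(\lambda_t-1)/t\}.$$
Then $\Lambda$ has the stated size.

Condition on $m$. Let $Y$ consist of some or all of the $m+1$ observations, each generated from a specified one of $\xi$ and $\xi'$. Write $p(y\mid\omega)$ for its density given $\omega=(\xi,\xi')$, and $p(y)$ for its marginal density. Let $q$ be the product density under which the positions have their true laws, the binary observation is a fair coin, and the other observations have density $q^*$. Markov's inequality gives
$$\begin{aligned}P\{p(Y\mid\omega)>\Lambda p(Y)\}&\le P\{p(Y)<\delta q(Y)\}+P\{p(Y\mid\omega)>\delta\Lambda q(Y)\}\\&\le\delta+2(\delta\Lambda)^{-t}\lambda_t^m=:J_m.\end{aligned}\tag{5.1}$$
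Since $E\{(m+1)\lambda_t^m\}=(1+k'\lambda_t)e^{k'(\lambda_t-1)}$, we have $E\{(m+1)J_m\}\le ck\delta$.

(a) Switch the observations from $\xi$ to $\xi'$ one at a time. At a given step, let $U$ be the position of the switched observation and let $Y$ denote the other observations. The step costs at most
$$\tfrac12E\big|E\{(\xi-\xi')(U)\mid U,Y\}\big|_1$$
in total variation, where $|\cdot|_1$ is the $\ell^1$ norm on $\mathbb R^{\mathcal A'}$.

Split the posterior weight $p(y\mid\omega)/p(y)$ according to whether it exceeds $\Lambda$. The part where it does contributes at most $J_m$, by (5.1). The other part is an admissible weight $w$. The density of $U$ is at most $c\delta^{-d}$, so by the Cauchy–Schwarz inequality this part contributes at most $c|\mathcal A'|^{1/2}\delta^{-d/2}\delta^{d+2}\le c\delta$. Sum over the steps and average over $m$.

(b) Let $Y$ be the whole sample from $\xi$, and draw independent copies $\xi^{(1)},\dots,\xi^{(N)}$. Split $p(y\mid\xi^{(i)})$ according to whether it exceeds $\Lambda p(y)$. The average of the smaller parts has variance at most $\Lambda p(y)^2/N$. The larger parts have expected integral at most $J_m$. Hence
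$$E\int\Big|\frac1N\sum_ip(y\mid\xi^{(i)})-p(y)\Big|\,dy\le(\Lambda/N)^{1/2}+2J_m.$$
Average over $m$, and choose a realization of the copies that does at least as well as the mean. ∎

Extend $\mu$ periodically and put $Z(x)=\mu(s+rO^{-1}x)$, with $s$ and $O$ as in Section 3.2. The law of $Z$ is invariant under rigid motions. Round $Z$ to $\mathcal A'$, preserving the side of $\kappa$, and let $\xi_0(x)$ be the point mass at the rounded value. Divide $\Gamma$ into $M^d$ congruent cubes. Let $\mathsf P$ be the operator that averages over each cube, and put $\xi_1=\mathsf P\xi_0$.

**Lemma 2.** *If $d\ge2$, then $\|\xi_0-\xi_1\|_\Lambda\le c(\Lambda/\delta)^{1/2}M^{-1/6}$.*

*Proof.* Fix a coordinate $a\in\mathcal A'$. The function $E\{\xi_{0,a}(0)\xi_{0,a}(x)\}$ is radial and positive definite. It is continuous because translation is continuous in $L^2(S)$. By Schoenberg (1938), it equals $\int\Omega(u\|x\|)F(du)$ for a positive measure $F$ on $[0,\infty)$ of mass at most one. Here $\Omega(\|x\|)$ is the characteristic function of the uniform law on the unit sphere. It is 1-Lipschitz, and for $d\ge2$ the standard Bessel bound gives $|\Omega(z)|\le cz^{-1/2}$.

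Let $\mathsf K_u$ be the operator on $L^2(\Gamma)$ with kernel $\Omega(u\|x-y\|)$. Suppose that $\|h\|\le1$ and $\mathsf Ph=0$. The function $\mathsf K_uh$ is $u$-Lipschitz, so
$$\langle h,\mathsf K_uh\rangle\le\|(I-\mathsf P)\mathsf K_uh\|\le cu/M.$$
The Hilbert–Schmidt norm of $\mathsf K_u$ is at most $cu^{-1/2}$. The smaller of these two bounds is at most $cM^{-1/3}$. Integrating against $F$ gives $E\langle\xi_{0,a},h\rangle^2\le cM^{-1/3}$.

An admissible weight has $Ew^2\le\Lambda$. Therefore
$$\|E\{w(\xi_{0,a}-\xi_{1,a})\}\|=\sup_hE\{w\langle\xi_{0,a},h\rangle\}\le c\Lambda^{1/2}M^{-1/6}.$$
Sum the squares over $a$. ∎

We now consider patterns on a finite abelian group $G$ with its uniform probability measure. Write $\tau_x$ for translation by $x$. A *template of size $D$* is a function $G\to\mathbb R^{\mathcal A'}$ that vanishes in all coordinates but one, where it equals
$$D^{-1/2}\,\mathrm{Re}\sum_{j=1}^Dz_j\chi_j.$$
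Here the $\chi_j$ are distinct characters and $z_j\in\{\pm1,\pm i\}$. A template has norm at most one, and its Fourier coefficients have modulus at most $D^{-1/2}$. Let $\mathrm{Proj}$ denote point-wise Euclidean projection onto the probability vectors.

**Lemma 3.** *Let $\xi$ be a random pattern on $G$ with translation-invariant law. Let $\Lambda\ge1$, $0<\sigma<1$ and*
$$b=\sigma\{8|\mathcal A'|(1+\log|G|)\}^{-1/2}.$$
*There are a deterministic list of templates, of total size at most $\Lambda b^{-5}$, and a random pattern $\xi'$ with $\|\xi-\xi'\|_\Lambda\le\sigma$, with the following property. Every value of $\xi'$ is obtained from the constant uniform pattern by at most $b^{-2}$ moves*
$$p\mapsto\mathrm{Proj}(p+b\tau_xh),$$
*where $x\in G$ and $h$ is in the list.*

*Proof.* Start with $\xi'$ equal to the constant uniform pattern, and write $\rho=\xi-\xi'$. Initially $\|\rho\|\le1$, and the law of $(\xi,\xi')$ is invariant under simultaneous translation. Both properties will be preserved.

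Suppose that $e=E(w\rho)$ has norm greater than $\sigma$ for some admissible $w$. Some coordinate of $e$ then has squared norm greater than $\sigma^2/|\mathcal A'|$. Order the moduli of its Fourier coefficients as $e_1\ge e_2\ge\cdots$. Since $\sum_{j\le|G|}1/j\le1+\log|G|$, some $D$ satisfies $De_D^2\ge8b^2$. Use the first $D$ characters, and match each phase to within $\pi/4$. This gives a template $h$ of size $D$ with $\langle e,h\rangle\ge2b$. Add $h$ to the list.

We have
$$2b\le E\{w\langle\rho,h\rangle\}\le b+\Lambda P\{\langle\rho,h\rangle\ge b\}.$$
Call $x\in G$ *good* if $\langle\rho,\tau_xh\rangle\ge b$. By invariance, the expected fraction of good points is at least $b/\Lambda$. On the other hand, Parseval's identity gives
$$|G|^{-1}\sum_x\langle\rho,\tau_xh\rangle^2\le1/D,$$
so that fraction never exceeds $1/(b^2D)$. Hence
$$P(\text{a good point exists})\ge b^3D/\Lambda.\tag{5.2}$$

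When a good point exists, choose one uniformly at random and apply the corresponding move to $\xi'$. This preserves invariance. Projection cannot increase the distance to $\xi$, so the move lowers $\|\rho\|^2$ by at least $b^2$.

Repeat as long as $\|\rho\|_\Lambda>\sigma$. Each realization undergoes at most $b^{-2}$ moves. Summing (5.2) over the rounds therefore gives $\sum D\le\Lambda b^{-5}$. In particular the construction stops. ∎

*Proof of Theorem 1.* Given a sample, recentre the positions at $U_0$ and keep the binary observation and the points within distance one. By stationarity of $Z$, this fixed map sends $\mathcal L(\xi_0)$ to a law within $k'\delta$ of $P_\mu$, the error being due to rounding. It therefore suffices to cover the laws $\mathcal L(\xi_0)$.

Put $\sigma=\delta^{d+2}$. Choose $M$ to be a multiple of 8 for which the bound in Lemma 2 is at most $\sigma$ and $\log M\le c\log(\Lambda/\delta)$. By Lemma 1(a), $\mathcal L(\xi_1)$ is within $ck\delta$ of $\mathcal L(\xi_0)$.

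Regard $\xi_1$ as a pattern on $G=(\mathbb Z/M\mathbb Z)^d$, which acts by cyclic shifts of $\Gamma$. Let $T$ be independent and uniform on $G$. Apply Lemma 3 to $\xi=\tau_T\xi_1$, with $4^d\Lambda$ in place of $\Lambda$, to obtain $\xi'$.

Now condition on the event that the shift $T$ lies in $[-1/2,1/2)^d$. This event has probability $4^{-d}$, so under the conditional law $\|\xi-\xi'\|_\Lambda\le\sigma$. Such shifts involve no wrapping on $B_{1+\delta}$, up to a null set, so stationarity gives $\mathcal L(\xi)=\mathcal L(\xi_1)$. Apply both parts of Lemma 1 under the conditional law. It follows that $\mathcal L(\xi_0)$ is within $ck\delta$ of the average of the sample laws of $N$ values of $\xi'$.

This average is determined by the list of templates and by $N$ sequences of moves. The logarithm of the number of possibilities is at most
$$c(\Lambda b^{-5}+Nb^{-2})\log(|G|\Lambda/b).$$
Since $k\le1/\delta$, both $b^{-1}$ and the last logarithm are at most $\delta^{-c}$. The displayed quantity is therefore at most $\Lambda\delta^{-c}$. Taking $\delta=\zeta/(ck)$, with $c$ sufficiently large, completes the proof. ∎

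### 5.2. Proofs of Theorem 2 and Corollary 1

**Lemma 4.** *For large $n$ there is a function $\psi$ satisfying (4.1), with $\|\psi\|_\infty\le c\exp\{(\log n)^{1/2}\}$.*

*Proof.* Take a probability density $p$ whose Fourier transform is smooth and supported in $[-1,1]$. Put $W=(\log n)^{1/4}$ and $p_W(x)=Wp\{W(x-\kappa/2)\}$. The mass of $p_W$ outside $[0,\kappa]$ is at most $cW^{-5}\le\zeta/2$. Thus $g(a)=\zeta/2+\int_a^\infty p_W$ satisfies (4.1).

Let $\tilde p$ have Fourier transform $\hat p_W(t)e^{t^2/2}$, so that $\tilde p*\varphi_0=p_W$. Then $\psi(x)=\zeta/2+\int_x^\infty\tilde p$ satisfies $E\psi(a+\varepsilon)=g(a)$. The $L^1$ norm of $\tilde p$ is bounded by a constant times the sum of the $L^2$ norms of its transform and of the derivative of its transform. This sum is at most $ce^{W^2}$. ∎

*Proof of Theorem 2.* For $f\in\mathcal F$, consider the three variables
$$\hat A(f),\qquad\hat V(f),\qquad V_0(f)=\int_{S_0}f(\mathcal N_s)\,ds.$$
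Mecke's formula for Poisson processes gives $E\hat V(f)=E\int f(\mathcal N_s)g\{\mu(s)\}\,ds$. By (4.1),
$$EV_0(f)\le E\hat V(f)\le V(f)+\zeta.\tag{5.3}$$

Divide $S$ into $J=(3\lfloor1/(3r)\rfloor)^d$ congruent cubes. Their side lies between $r$ and $2r$, and $J$ is of order $n/k$. Colour them periodically with $3^d$ colours. Each of the three variables is a sum of contributions from the cubes, and contributions of the same colour are independent.

A cube contributes at most $1/J$ to $\hat A$ or $V_0$. Its contribution to $\hat V$ is bounded in absolute value by $\|\psi\|_\infty/n$ times its Poisson count. All contributions thus have sub-exponential norm at most $c\|\psi\|_\infty/J$. By Bernstein's inequality, each variable is within $\zeta$ of its mean except with probability
$$c\exp\{-J\zeta^2/(c\|\psi\|_\infty^2)\}\le c\exp\big[-n\exp\{-c(\log n)^{1/2}\}\big].$$
Theorem 1 gives
$$\log|\mathcal F|\le n\exp\{-(\log n)^{2/3}+c(\log n\,\log\log n)^{1/2}\},$$
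so a union bound over $\mathcal F$ applies. When Step 2 uses the uniform variables, Hoeffding's inequality also puts $\nu(R')$ and $\nu(R'\cap S_0)$ within $\zeta$ of $\hat A(\hat f)$ and $V_0(\hat f)$, except with probability $4e^{-2n\zeta^2}$. For $n\ge n_0$, all these bounds hold on an event $\mathcal E$ of probability at least $1-1/n$, whatever the signal.

(a) On $\mathcal E$, suppose that $\hat A(\hat f)\ge\zeta^{1/2}$. By (5.3),
$$\nu(R'\cap S_0)\le\hat V(\hat f)+3\zeta\le\alpha\nu(R')+9\zeta.\tag{5.4}$$
Also $\nu(R')\ge0.9\zeta^{1/2}$ for large $n$. Thus on $\mathcal E$ the FDP of $R'$ is at most $\alpha+10\zeta^{1/2}$. Its expectation is at most $\alpha+11\zeta^{1/2}$, and Step 3 reduces this to $\alpha$.

(b) Choose $Q\in\mathcal Q$ within $\zeta$ of $P_\mu$. Every rule that is feasible in (3.1) is feasible in the definition of $f_Q$. The averaged version $f$ of $f_Q$ therefore satisfies
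$$V(f)\le\alpha A(f)+2\zeta,\qquad A(f)-V(f)\ge\Pi_n(\mu)-3\zeta.$$
On $\mathcal E$, (5.3) shows that $f$ is feasible in Step 1, and that
$$\hat A(\hat f)-\hat V(\hat f)\ge\Pi_n(\mu)-6\zeta.$$

If $\hat A(\hat f)\ge\zeta^{1/2}$, the first inequality in (5.4) gives $\nu(R'\cap S_1)\ge\Pi_n(\mu)-10\zeta$. Otherwise $\Pi_n(\mu)\le\zeta^{1/2}+7\zeta$, because $\hat V(\hat f)\ge-\zeta$. Step 3 and the complement of $\mathcal E$ cost at most $c\zeta^{1/2}$ in power. Enlarging $c$ covers $n<n_0$. ∎

*Proof of Corollary 1.* Rescale space, and regard the data as part of a marked Poisson process $\mathcal D$ of unit intensity on $\mathbb R^d$. Put $T(x)=P\{Z(x)\le0\mid\mathcal D\}$ and $T=T(0)$. For uniform $s$, let $f_n(t)=P\{s\in R^\circ\mid T(n^{1/d}s)=t\}$. By stationarity, the expected rejection and false rejection areas of $R^\circ$ are $Ef_n(T)$ and $E\{f_n(T)T\}$. Its power is therefore at most
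$$\Pi^\circ=\sup\big[E\{f(T)(1-T)\}:\ 0\le f\le1,\ E\{f(T)(T-\alpha')\}\le0\big].$$

We may assume $\Pi^\circ>0$. Take $f$ that nearly attains the supremum, and let $F_\rho$ be the conditional expectation of $f(T)$ given the data in $B_\rho$. By invariance, $F_\rho$ has an isotropic version. By martingale convergence it tends to $f(T)$ in $L^1$ as $\rho\to\infty$. For a large fixed $\rho$, it has nearly the same power and satisfies the constraint at level $\alpha$ strictly.

Since $k\to\infty$, $F_\rho$ is eventually a local rule of radius $r$. The mean ergodic theorem shows that $A(F_\rho)$ and $V(F_\rho)$, which are functions of $Z$, converge in probability to their stationary means. Hence $\liminf E\Pi_n(\mu)\ge\Pi^\circ$. Apply Theorem 2(b) conditionally on $Z$. ∎

### 5.3. Proof of Theorem 3

We use two elementary facts here and in Section 5.4. A valid procedure has $E_\mu\nu(R\cap S_0)\le\alpha$, because $\nu(R)\le1$. Also, every isotropic rule satisfies
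$$\Pi_n(\mu)\ge A(f)-V(f)-V(f)/\alpha,\tag{5.5}$$
because the right side is negative when $f$ is infeasible.

Since $\Pi_n$ increases with $r$, we may take $k=(1+\eta)C^{-1}\log n$. Constants may now depend on $\eta$. Divide $S$ into pixels of side $\ell=1/\lceil k^3/r\rceil$. Let $\mu$ be constant on each pixel, with independent values drawn from $P^*$. Expectations below include this randomness.

*Power of a valid procedure.* Pixels containing a site have expected total area at most $n\ell^d\to0$. Given the data, the values of the other pixels are independent with law $P^*$. Thus
$$E|\nu(R\cap S_0)-p_0\nu(R)|\le n\ell^d+\ell^{d/2}\to0.$$
Validity then implies
$$E\,\mathrm{Pow}_\mu(R)\le\alpha(1-p_0)/p_0+o(1).\tag{5.6}$$

*An oracle rule.* The oracle will use its neighbours to recover its position. Fix $\beta\in(0,1/2)$ such that $k_1=(1-\beta)^dk$ satisfies $Ck_1\ge(1+\eta/2)\log n$. At location $s$, draw a uniform orthogonal matrix $O$ and a uniform point $u\in B_\beta$. Keep the sites for which
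$$U_j=O(s_j-s)/r+u\in B_{1-\beta}.$$
These sites all belong to $\mathcal N_s$.

A *placement* is a map $\gamma(x)=z+rO'x$, with centre $z\in S$ and $O'$ orthogonal. The true placement $\gamma_0(x)=s+rO^{-1}(x-u)$ sends $U_j$ to $s_j$ and $u$ to $s$. Take $s$ uniform on $S$. Then the centre of $\gamma_0$ is uniform and independent of $(O,u)$. Consequently $u$ is independent of $\mu$, $\gamma_0$ and the retained pairs $(U_j,X_j)$.

Using a grid of centres and a net of orthogonal matrices, choose a set $\mathcal G$ that approximates every placement within $\ell/k^2$, uniformly on $B_1$. We can arrange that $|\mathcal G|\le nk^c$, with at most $k^c$ members centred within $3r$ of any given point. Let $\hat\gamma$ maximize over $\mathcal G$ the likelihood ratio
$$H(\gamma)=\prod_j\frac{\varphi_{\mu(\gamma U_j)}(X_j)}{q^*(X_j)}.$$
For fixed $\vartheta>0$, reject if $\mu(\hat\gamma u)>\kappa+\vartheta$. Averaging over $O$ and $u$ defines an isotropic rule $f_\mu$.

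*Accuracy of the rule.* Consider two events.

- The retained sites are more than $d^{1/2}\ell$ apart. This fails with probability at most $ck^{2-3d}$.
- No retained site is within $\ell/k^2$ of a pixel boundary. This fails with probability at most $c/k$.

On the second event, $H(\hat\gamma)\ge H(\gamma_0)$. On the first, conditionally on the sites, $\log H(\gamma_0)$ is a sum of independent terms with mean $C$ and bounded variance. The number of terms is Poisson with mean $k_1$. Hence $H(\gamma_0)>n^{1+\eta/4}$ with probability tending to one.

Suppose that $\gamma\in\mathcal G$ is centred more than $3r$ from the centre of $\gamma_0$. On the first event, the points $\gamma U_j$ lie in distinct pixels, none of which contains a retained site. The conditional mean of $H(\gamma)$ is then one. By Markov's inequality and a union bound, with probability tending to one no such $\gamma$ has $H(\gamma)>n^{1+\eta/4}$.

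For each of the remaining at most $k^c$ placements, let $\Delta(\gamma)$ be the average of $(\mu\circ\gamma-\mu\circ\gamma_0)^2$ over $B_{1-\beta}$. The Hellinger affinity of $\varphi_a$ and $\varphi_{a'}$ is $e^{-(a-a')^2/8}$, and $\mathcal A$ is bounded. Thus, conditionally on $\mu$ and $\gamma_0$,
$$P\{H(\gamma)\ge H(\gamma_0)\}\le E\{H(\gamma)/H(\gamma_0)\}^{1/2}\le\exp\{-k\Delta(\gamma)/c\}.$$
Another union bound gives $\Delta(\hat\gamma)\le k^{-1/2}$ with probability tending to one.

Since $u$ is independent and uniform on $B_\beta\subset B_{1-\beta}$, it follows that $\mu(\hat\gamma u)-\mu(s)\to0$ in probability. Therefore $EV(f_\mu)\to0$ and $\liminf EA(f_\mu)\ge P^*(a>\kappa+2\vartheta)$. Use (5.5) and let $\vartheta\to0$ to obtain $\liminf E\Pi_n(\mu)\ge p_1$. Together with (5.6), this proves the theorem. ∎

### 5.4. Proof of Theorem 4

Keep $n$ and $r$ fixed. For an integer $j$, let $\mu_j(s)=a_1$ if $\cos(2\pi js^{(1)})>0$, and $\mu_j(s)=a_0$ otherwise. Here $s^{(1)}$ is the first coordinate of $s$.

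For any fixed measurable set $R$, the Riemann–Lebesgue lemma for periodic functions gives $\nu(R\cap S_1)-\nu(R\cap S_0)\to0$ as $j\to\infty$. Relative to the zero signal, the likelihood under $\mu_j$ is at most
$$\prod_i\frac{\varphi_{a_0}(X_i)+\varphi_{a_1}(X_i)}{\varphi_0(X_i)}.$$
This bound does not depend on $j$ and has expectation $e^n$. By dominated convergence, every valid procedure satisfies
$$\limsup_{j\to\infty}\mathrm{Pow}_{\mu_j}(R)=\limsup_{j\to\infty}E_{\mu_j}\nu(R\cap S_0)\le\alpha.$$

Now consider the local rule that rejects at $s$ when
$$\sum_{\|s_i-s\|\le r}\Big(X_i-\frac{a_0+a_1}2\Big)\cos\{2\pi j(s_i-s)^{(1)}\}>0.$$
As $j\to\infty$, this sum has mean
$$k\{\pi^{-1}(a_1-a_0)\cos(2\pi js^{(1)})+o(1)\},$$
uniformly in $s$, and its variance is at most $ck$. By Chebyshev's inequality, the expected misclassified area is at most
$$\int_0^1\min\Big\{1,\frac{c}{k\cos^2(2\pi x)}\Big\}\,dx+o(1)\le ck^{-1/2}+o(1).$$
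The version of (5.5) for all local rules gives $\liminf_j\Pi'_n(\mu_j)\ge1/2-ck^{-1/2}$, which proves the first claim. The rule is unchanged by reflection, so it is isotropic when $d=1$. This proves the second. ∎

## References

Abraham K, Castillo I, Gassiat E. Multiple testing in nonparametric hidden Markov models: an empirical Bayes approach. J Mach Learn Res. 2022; 23.

Benjamini Y, Hochberg Y. Controlling the false discovery rate: a practical and powerful approach to multiple testing. J R Stat Soc B. 1995; 57:289–300.

Blanchard G, Delattre S, Roquain E. Testing over a continuum of null hypotheses with false discovery rate control. Bernoulli. 2014; 20:304–333.

Cai TT, Sun W, Xia Y. LAWS: a locally adaptive weighting and screening approach to spatial multiple testing. J Amer Statist Assoc. 2022; 117:1370–1383.

Dembo A, Weissman T. Universal denoising for the finite-input general-output channel. IEEE Trans Inform Theory. 2005; 51:1507–1517.

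Frieze A, Kannan R. Quick approximation to matrices and applications. Combinatorica. 1999; 19:175–220.

Gilliland DC, Hannan JF. On an extended compound decision problem. Ann Math Statist. 1969; 40:1536–1541.

Han TS, Verdú S. Approximation theory of output statistics. IEEE Trans Inform Theory. 1993; 39:752–772.

Kemperman JHB. On the Shannon capacity of an arbitrary channel. Indag Math (Proceedings). 1974; 77:101–115.

Liang Y, Habiger JD, Min X. The influence of misspecified covariance on false discovery control when using posterior probabilities. 2017. arXiv:1709.05269.

Marton K, Shields PC. Entropy and the consistent estimation of joint distributions. Ann Probab. 1994; 22:960–977.

Pacifico MP, Genovese C, Verdinelli I, Wasserman L. False discovery control for random fields. J Amer Statist Assoc. 2004; 99:1002–1014.

Perets B, Mannor S. Controlling false discovery in arbitrarily structured hypothesis spaces via reproducing kernels. 2026. arXiv:2605.17559.

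Risser MD, Paciorek CJ, Stone DA. Spatially dependent multiple testing under model misspecification, with application to detection of anthropogenic influence on extreme climate events. J Amer Statist Assoc. 2019; 114:61–78.

Robbins H. Asymptotically subminimax solutions of compound statistical decision problems. Proc Second Berkeley Symp Math Statist Probab. 1951; 131–148.

Schoenberg IJ. Metric spaces and completely monotone functions. Ann Math. 1938; 39:811–841.

Smith JG. The information capacity of amplitude- and variance-constrained scalar Gaussian channels. Inform Control. 1971; 18:203–219.

Sun W, Cai TT. Large-scale multiple testing under dependence. J R Stat Soc B. 2009; 71:393–424.

Sun W, Reich BJ, Cai TT, Guindani M, Schwartzman A. False discovery control in large-scale spatial multiple testing. J R Stat Soc B. 2015; 77:59–83.

Trevisan L, Tulsiani M, Vadhan S. Regularity, boosting, and efficiently simulating every high-entropy distribution. Proc 24th IEEE Conf Computational Complexity. 2009; 126–136.

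Viswanathan K, Ordentlich E. Lower limits of discrete universal denoising. IEEE Trans Inform Theory. 2009; 55:1374–1386.

Weissman T, Ordentlich E, Seroussi G, Verdú S, Weinberger MJ. Universal discrete denoising: known channel. IEEE Trans Inform Theory. 2005; 51:5–28.

Wyner AD. The common information of two dependent random variables. IEEE Trans Inform Theory. 1975; 21:163–179.
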